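# Approximating the Maximum Satisfiability Problem from Its Low-Degree Part

Claude

*Autonomous unpublished manuscript*

The objective function of MAX SAT is a multilinear polynomial in $\pm1$ variables. Suppose that, separately for each clause length, we keep only its terms of degree at most $d$. We ask how well the instance can still be approximated when running time is unrestricted. For $d=2$, these terms determine the optimum within a factor of exactly $0.82655\ldots$, an algebraic number. They suffice to find an assignment with this guarantee, but not with any guarantee above $13/15$. Using a computer-assisted rounding bound of Raghavendra and Tan, we obtain $0.81$ from them in randomized polynomial time. For large $d$, the best guarantee is $1-(2+o(1))\ln^2 d/d^2$, both for estimating the optimum and for finding an assignment. If the clause lengths are not kept apart, it is $1-(\frac{2}{3\sqrt3}+o(1))\ln d/d$.

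## 1 Introduction

In the maximum satisfiability problem (MAX SAT) we are given weighted clauses of arbitrary lengths, and we seek a truth assignment that satisfies as much weight as possible. Yannakakis [17] obtained the performance guarantee $3/4$, and Goemans and Williamson [12] raised it to $0.7584$ by semidefinite programming. Asano, Ono and Hirata [3] reached $0.76544$. Later work gave $0.7968$ [4] and, recently, $5/6$ [10]. Under the Unique Games Conjecture it is NP-hard to achieve $0.8734$ [6].

The basic algorithm of [3] expands each clause as a polynomial, discards the terms of degree above two, rescales the rest according to the clause length, and approximately maximizes the sum. Its guarantee for clauses of length $k$ is of order $1/k$, so it is combined with three other algorithms. This raises a question that does not seem to have been studied: how much is really lost when the terms of high degree are discarded? We call the terms of degree at most $d$, collected by clause length, the *degree-$d$ profile*. Let $\rho_d$ be the best factor within which the profile determines the optimum, and let $\sigma_d$ be the best guarantee for an assignment chosen from the profile alone. Neither definition restricts the running time.

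We first show that $\rho_2=0.82655\ldots$ (Theorem 1). The polynomial of [3] turns out to be the right one. With new coefficients, and with its maximizer perturbed by random flips, it attains $\rho_2$. A variant that uses the rounding of Raghavendra and Tan [15] runs in polynomial time, reads only the profile, and has guarantee $0.81$ (Theorem 2). We next show that maximizing one polynomial and then flipping attains $\rho_d$ for every $d$ (Theorem 3), and that $\sigma_2\le 13/15$ (Theorem 4). We then prove
$$1-\rho_d\ \sim\ 1-\sigma_d\ \sim\ \frac{2\ln^2 d}{d^2}\qquad(d\to\infty)$$
(Theorem 5). If only the sum over all clause lengths is kept, both losses are asymptotic to $\frac{2}{3\sqrt3}\frac{\ln d}{d}$ instead (Theorem 6). So treating each length separately, as [3] does, nearly squares the loss. We do not determine $\sigma_2$ exactly, and we do not improve the ratio $5/6$ for polynomial-time algorithms that read the whole instance.

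The closest earlier work concerns $d=1$. The streaming algorithm of Chou, Golovnev and Velusamy [9] estimates the optimum within $\sqrt2/2$ from degree-one statistics. Chou, Golovnev, Sudan and Velusamy [8] characterize sketching by pairs of distributions with equal first moments, and Theorem 3 is a higher-degree analogue of that characterization. Random flips after semidefinite rounding were used by Andersson and Engebretsen [2]. Deng [10] analyzes such flips for MAX SAT by quadratic lower bounds, as we do, but his relaxations have separate constraints for every clause. Since $\rho_2<5/6$, no estimate based on the degree-2 profile can match his.

Approximating a single clause by a polynomial of low degree is a classical problem [13, 7]. From that literature we use the dual polynomial of Bogdanov, Mande, Thaler and Williamson [5], and the discrete Chebyshev polynomials, which serve a similar purpose in [1].

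## 2 Preliminaries

An instance $\mathcal C$ consists of clauses $C_j$ with weights $w_j\ge0$ over variables $x_1,\dots,x_n\in\{-1,1\}$, where $1$ means true. Clause $C_j$ has $k_j\ge1$ literals on distinct variables, and $\ell_j(x)$ denotes the number of them that are true under $x$. The value of $x$ is
$$F(x)=\sum_j w_j\,[\ell_j(x)\ge1].$$
Let $F_k$ be the part of this sum with $k_j=k$, and let $\mathrm{OPT}=\max_xF(x)$. The total weight $W$ is assumed positive. A random assignment shows that $\mathrm{OPT}\ge W/2$.

For a multilinear polynomial $f$, we write $f^{=i}$ and $f^{\le d}$ for its parts of degree exactly $i$ and at most $d$. Let $d\ge1$. The *degree-$d$ profile* of $\mathcal C$ is the sequence $(F_k^{\le d})_{k\ge1}$. We define:

- $\rho_d$, the infimum of $\mathrm{OPT}(\mathcal C')/\mathrm{OPT}(\mathcal C)$ over pairs of instances on the same variables with the same degree-$d$ profile;
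- $\sigma_d$, the supremum of all $\alpha$ such that some randomized rule, given only $n$ and the degree-$d$ profile, outputs an assignment of expected value at least $\alpha\,\mathrm{OPT}$ on every instance.

Replacing the profile by the single polynomial $F^{\le d}$, which we call the *truncation*, defines $\bar\rho_d$ and $\bar\sigma_d$.

To *flip at rate $p$* is to negate each variable independently with probability $p$. A clause with $k$ literals, $\ell$ of them true, is false afterwards with probability
$$u_{k,\ell}(p)=p^\ell(1-p)^{k-\ell}.$$
Hence the expected value of $x$ after flipping is
$$T_pF(x)=\sum_j w_j\bigl(1-u_{k_j,\ell_j(x)}(p)\bigr)=\sum_{i\ge0}(1-2p)^iF^{=i}(x).\tag{1}$$

**Lemma 1** *Let $g_1,g_2,\dots$ be univariate polynomials of degree at most $d$. Then*
$$G(x)=\sum_j w_j\,g_{k_j}(\ell_j(x))\tag{2}$$
*is determined by the degree-$d$ profile.*

**Proof.** If the literals of a clause have values $z_1,\dots,z_k\in\{-1,1\}$, the clause equals $1-2^{-k}\prod_i(1-z_i)$. For $0\le i\le k$, its part of degree $i$ is a nonzero multiple of the elementary symmetric polynomial $e_i(z)$, and the multiple depends only on $k$ and $i$. As a function of the number $\ell$ of true literals, $e_i(z)$ is a polynomial of degree exactly $i$. So on $\{0,\dots,k\}$, $g_k$ is a linear combination of $e_0,\dots,e_{\min(d,k)}$. Therefore $G$ is a fixed linear combination of the $F_k^{=i}$ with $i\le d$. □

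Our hard instances are built from symmetric ones. An *array* is a finitely supported family $a=(a_{k,\ell})$ of nonnegative numbers, indexed by $k\ge1$ and $0\le\ell\le k$. Put $|a|=\sum a_{k,\ell}$ and $u_a=\sum a_{k,\ell}u_{k,\ell}$. Two arrays $a,b$ are *$d$-matched* if
$$\sum_\ell (a_{k,\ell}-b_{k,\ell})\,\ell^{\,i}=0\qquad\text{for all }k\text{ and all }0\le i\le d.$$

For large $n$, the instance $S_n(a)$ spreads the weight $a_{k,\ell}$ evenly over all clauses with $\ell$ unnegated and $k-\ell$ negated literals. Let $U_{k,\ell}(x)$ be the fraction of these clauses that are false under $x$, and let $U_a=\sum a_{k,\ell}U_{k,\ell}$. The value of $x$ in $S_n(a)$ is $|a|-U_a(x)$.

**Lemma 2** *Let $a$ and $b$ be arrays.*

*(i) If $x$ has $pn$ false variables, then $U_a(x)=u_a(p)+O(1/n)$ uniformly in $x$, with no error when $p=0$. In particular, $\mathrm{OPT}(S_n(a))\to|a|-\min_{p\in[0,1]}u_a(p)$.*

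*(ii) If $u_a-u_b$ has a zero of order greater than $d$ at $p=1/2$, then $U_a-U_b$ has no terms of degree at most $d$.*

*(iii) If $a$ and $b$ are $d$-matched, then for each $k$ the polynomial $\sum_\ell(a_{k,\ell}-b_{k,\ell})U_{k,\ell}$ has no terms of degree at most $d$. In particular, $S_n(a)$ and $S_n(b)$ have the same degree-$d$ profile.*

**Proof.** Sampling $k$ variables with and without replacement differ by at most $k^2/n$ in total variation. This gives (i).

Let $\bar e_i(x)$ be the average of all multilinear monomials of degree $i$. Expanding each clause and averaging gives $U_{k,\ell}=\sum_i\gamma_{k,\ell,i}\,\bar e_i$, where
$$\sum_i\gamma_{k,\ell,i}\,t^i=2^{-k}(1-t)^\ell(1+t)^{k-\ell}=u_{k,\ell}\Bigl(\frac{1-t}2\Bigr).$$
This proves (ii). Finally, $\gamma_{k,\ell,i}=2^{-k}\sum_m(-1)^m\binom \ell m\binom{k-\ell}{i-m}$ is a polynomial in $\ell$ of degree at most $i$, which proves (iii). □

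## 3 0.82655-Approximation from the Quadratic Part

Fix a probability distribution $\mu$ on $[0,1]$ and polynomials $g_k$ of degree at most $d$. Algorithm A has three steps.

1. Compute the polynomial $G$ in (2) from the profile.
2. Find an assignment $\hat x$ that maximizes $G$.
3. Draw $p$ from $\mu$ and flip $\hat x$ at rate $p$.

Step 2 may take exponential time. We call $\rho\ge0$ *$d$-admissible* if $\mu$ and the $g_k$ can be chosen so that
$$\rho\,[\ell\ge1]\ \le\ g_k(\ell)\ \le\ 1-\mathbb E_{p\sim\mu}\,u_{k,\ell}(p)\qquad(k\ge1,\ 0\le\ell\le k).\tag{3}$$

**Lemma 3** *If (3) holds, then Algorithm A has guarantee $\rho$, and $\rho_d,\sigma_d\ge\rho$.*

**Proof.** By (1) and (3), $\rho F\le G\le\mathbb E_\mu T_pF$ at every assignment. Hence
$$\rho\,\mathrm{OPT}\le G(\hat x)\le\mathbb E_\mu T_pF(\hat x)\le\mathrm{OPT}.$$
By Lemma 1, instances with the same profile have the same maximum $G(\hat x)$. So their optima are within a factor $\rho$ of each other. □

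In the rest of this section $d=2$.

### 3.1 The Flipping Rate

Let
$$\psi(p)=\tfrac49(1-p)^5+\tfrac59p^3(1-p)^2=\tfrac19\bigl(4-20p+40p^2-35p^3+10p^4+p^5\bigr).$$
On $[0,1/2]$, the function $9\psi''(p)=80-210p+120p^2+20p^3$ decreases to $7.5$, so $\psi$ is convex there. As $\psi(0)>0$ and $\psi(1/2)<1/2$, the equation $\psi(p)=p$ has exactly one root $p_0$ in $(0,1/2)$. Evaluation gives $0.1734<p_0<0.1735$, and more precisely $p_0=0.173445\ldots$. We let $\mu$ be the point mass at $p_0$.

### 3.2 The Quadratic Polynomials

In this subsection write $p=p_0$ and $q=1-p_0$. Define
$$g_k(\ell)=1-q^k+A_k\,\ell(k+1-\ell),\qquad A_k=\frac{\max(0,\,q^k-p)}{k}.\tag{4}$$
The quadratic part of a clause used in [3] is $2^{1-k}\ell(k+1-\ell)$. Thus (4) differs from it only by a factor and an additive constant.

We verify (3) with $\rho=q$. At $\ell=0$ we have $g_k(0)=1-u_{k,0}(p)\ge0$. If $A_k=0$, then $g_k=1-q^k\ge q$, and $u_{k,\ell}(p)\le q^k$ because $p\le q$. This covers all $k\ge10$, since $q^{10}<0.15$.

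Now let $A_k>0$ and $\ell\ge1$. Since $\ell(k+1-\ell)=k+(\ell-1)(k-\ell)$, we have
$$g_k(\ell)=q+A_k(\ell-1)(k-\ell)\ge q.$$
It remains to show that
$$A_k(\ell-1)(k-\ell)+p^\ell q^{k-\ell}\le p.\tag{5}$$
This is clear for $\ell=1$ and $\ell=k$. For $(k,\ell)=(5,3)$ it holds with equality, because it is a rearrangement of $\psi(p)=p$.

In the remaining cases $2\le\ell\le k-1$, so $p^\ell q^{k-\ell}\le p^2q<0.025$. From $p>0.1734$ and $q<0.8266$ we get the following upper bounds on the first term of (5).

| $k$ | 3 | 4 | 5 ($\ell\ne3$) | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $\max_\ell(\ell-1)(k-\ell)$ | 1 | 2 | 3 | 6 | 9 | 12 | 16 |
| bound on the first term | 0.131 | 0.147 | 0.128 | 0.146 | 0.117 | 0.067 | 0.013 |

Since $0.147+0.025<p$, inequality (5) holds. Hence $1-p_0$ is $2$-admissible.

### 3.3 Two Instances with the Same Profile

Let $\lambda=-\psi'(p_0)$. Then
$$9\lambda=20-80p_0+105p_0^2-40p_0^3-5p_0^4>20-80p_0>6.$$
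Consider the arrays whose nonzero entries are
$$a_{1,1}=\lambda,\ \ a_{5,1}=\tfrac56,\ \ a_{5,5}=\tfrac16,\qquad\qquad b_{1,1}=\lambda,\ \ b_{5,0}=\tfrac49,\ \ b_{5,3}=\tfrac59.$$
For $k=5$, both have moments $1,\ 5/3,\ 5$ of orders $0,1,2$. So $S_n(a)$ and $S_n(b)$ have the same degree-2 profile. The all-true assignment satisfies every clause of $S_n(a)$, whose optimum is therefore $1+\lambda$.

On the other hand, $u_b(p)=\lambda p+\psi(p)$. On $[0,1/2]$ this function is convex and stationary at $p_0$, where it equals $(1+\lambda)p_0$. On $[1/2,1]$ it is at least $\lambda/2>(1+\lambda)/5>(1+\lambda)p_0$. By Lemma 2, $\mathrm{OPT}(S_n(b))\to(1+\lambda)(1-p_0)$. Hence $\rho_2\le1-p_0$, and we have proved our first result.

**Theorem 1** *We have $\rho_2=1-p_0=0.82655\ldots$, where $p_0$ is the root in $(0,1/2)$ of*
$$p^5+10p^4-35p^3+40p^2-29p+4.$$
*Algorithm A with the polynomials (4) attains this guarantee. No better estimate is possible even when every clause has length $1$ or $5$.*

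## 4 0.81-Approximation Algorithm in Polynomial Time

We now replace Step 2 by semidefinite programming. We use the following result, whose constant $0.85$ is established in [15] by a computer-assisted proof.

**Lemma 4** (Raghavendra and Tan [15, Algorithm 5.3 and Section 5.2]) *Let $v_0,\dots,v_n$ be unit vectors such that*
$$1+s\,v_0\cdot v_i+s'\,v_0\cdot v_{i'}+ss'\,v_i\cdot v_{i'}\ge0\qquad(1\le i<i'\le n,\ \ s,s'=\pm1).\tag{6}$$
*One can sample $x\in\{-1,1\}^n$ in polynomial time so that, for all $i\ne i'$ and $s=\pm1$,*
$$\Pr[x_i=1]=\frac{1+v_0\cdot v_i}2,\qquad \Pr[x_i\ne s\,x_{i'}]\ge0.85\cdot\frac{1-s\,v_i\cdot v_{i'}}2 .$$

The case $s=-1$ follows from the case $s=1$, because negating a vector negates the bit that their rounding assigns to it.

Put $p=0.189$, $q=0.811$ and $\beta=0.85$. We use two families of quadratics:
$$g_k(\ell)=1-q^k+A_k\ell+B_k\,\ell(k-\ell),\qquad \tilde g_k(\ell)=1-q^k+A_k\ell+\beta B_k\,\ell(k-\ell).$$
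For $k\ne2$, let $A_k=\max(0,q^k-p)/k$ and $B_k=A_k/\beta$. Let $A_2=(q-p)/2$ and $B_2=(q-p)^2/2$.

**Lemma 5** *For all $0\le\ell\le k$, we have $\tilde g_k(\ell)\ge q\,[\ell\ge1]$ and $g_k(\ell)\le1-u_{k,\ell}(p)$.*

**Proof.** For $k\ne2$, $\tilde g_k$ has the form (4), and the first inequality follows as in Section 3.2. For $k=2$ it follows from $\tilde g_2(0)>0$, $\tilde g_2(1)>0.817$ and $\tilde g_2(2)=1-p^2$.

The second inequality is an equality if $k\le2$ or $\ell=0$. For $k\ge8$ we have $q^k<p$, so $g_k=1-q^k$ and the inequality holds. For $3\le k\le7$ we need $M_k\le q^k$, where
$$M_k=\max_{1\le\ell\le k}\Bigl(A_k\bigl(\ell+\ell(k-\ell)/\beta\bigr)+p^\ell q^{k-\ell}\Bigr).$$
Direct evaluation gives the following table.

| $k$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| maximizing $\ell$ | 2 | 2 | 3 | 3 | 4 |
| $M_k$ is less than | 0.529 | 0.432 | 0.331 | 0.221 | 0.109 |
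| $q^k$ is greater than | 0.533 | 0.4325 | 0.350 | 0.284 | 0.230 |

This proves the lemma. □

Let $G$ and $\tilde G$ be formed from $g_k$ and $\tilde g_k$ as in (2). Algorithm B is as follows.

1. Compute the multilinear quadratic $\tilde G$ from the profile.
2. Replace $x_i$ by $v_0\cdot v_i$ and $x_ix_{i'}$ by $v_i\cdot v_{i'}$. Maximize the result over unit vectors satisfying (6), to within $W/2000$.
3. Round the vectors to an assignment $\hat x$ by Lemma 4.
4. Flip $\hat x$ at rate $p$.

The constraints in Step 2 do not depend on the clauses, and $W$ is determined by the profile. So Algorithm B reads only the profile.

The program in Step 2 is a relaxation, and $\tilde G\ge qF$ by Lemma 5. Hence the value $V$ found there satisfies
$$V\ge q\,\mathrm{OPT}-W/2000\ge0.81\,\mathrm{OPT}.$$
In a clause of length $k$, $\ell$ counts the true literals and $\ell(k-\ell)$ counts the pairs of literals with different values. In expectation, the rounding preserves the relaxed value of the first count and retains at least a fraction $\beta$ of the relaxed value of the second. Since $B_k\ge0$, this gives $\mathbb E\,G(\hat x)\ge V$. Finally, $T_pF\ge G$ by Lemma 5. We obtain the following.

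**Theorem 2** *Algorithm B reads only the degree-2 profile, runs in randomized polynomial time, and outputs an assignment of expected value at least $0.81\,\mathrm{OPT}$.*

## 5 Formulation for Arbitrary Degree

We show that $\rho_d$ is itself $d$-admissible, so that Algorithm A loses nothing at any degree.

Fix $K$. Let $\mathcal P_K$ be the polytope of $d$-matched pairs $(a,b)$ that are supported on lengths at most $K$ and satisfy $|a|=|b|=1$. For such a pair, $S_n(a)$ and $S_n(b)$ have the same profile, and the optimum of $S_n(a)$ is at least $\sum_k\sum_{\ell\ge1}a_{k,\ell}$. Letting $n\to\infty$ in Lemma 2 and using the definition of $\rho_d$, we find a distribution $\mu$ on $[0,1]$ (a point mass) with
$$1-\mathbb E_{p\sim\mu}\,u_b(p)\ \ge\ \rho_d\sum_k\sum_{\ell\ge1}a_{k,\ell}.\tag{7}$$

The difference of the two sides is continuous and affine in each of $\mu$ and $(a,b)$, and both range over compact convex sets. By the minimax theorem, a single $\mu_K$ satisfies (7) for all pairs in $\mathcal P_K$. Let $\mu$ be a weak limit of a subsequence of the $\mu_K$. The polytopes increase with $K$, so $\mu$ satisfies (7) for the pairs in every $\mathcal P_K$.

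Now fix $k$ and apply (7) to pairs supported on this one length. After rescaling, we get
$$\sum_\ell b_\ell\bigl(1-\mathbb E_\mu u_{k,\ell}(p)\bigr)\ \ge\ \sum_\ell a_\ell\,\rho_d\,[\ell\ge1]$$
for all nonnegative vectors $(a_\ell)$ and $(b_\ell)$ whose moments of orders $0,\dots,d$ agree. By Farkas' lemma, this is exactly the condition for (3), viewed as a linear system in the coefficients of $g_k$, to be solvable with $\rho=\rho_d$. Together with Lemma 3, this yields the next theorem.

**Theorem 3** *For every $d\ge1$, $\rho_d$ is the largest $d$-admissible number. In particular, Algorithm A attains the guarantee $\rho_d$ for suitable $\mu$ and $g_k$, and $\sigma_d\ge\rho_d$.*

## 6 13/15 Bound for Finding an Assignment

The pair in Section 3.3 hides the optimal value, but it does not hide a good assignment: the all-true assignment is optimal for $S_n(a)$, and flipping it is asymptotically optimal for $S_n(b)$. To bound $\sigma_d$, we add one variable whose correct value cannot be read from the profile. For arrays $a$ and $b$, define
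$$\Delta(a,b)=\frac{\min_{p\in[0,1]}\bigl(p+\tfrac12u_a(p)+\tfrac12u_b(p)\bigr)-u_a(0)}{1+|a|+|b|}.\tag{8}$$

**Lemma 6** *Suppose that $\Delta(a,b)\ge0$.*

*(i) If $a$ and $b$ are $(d-1)$-matched, then $\rho_d,\sigma_d\le1-\Delta(a,b)$.*

*(ii) If $u_a-u_b$ has a zero of order at least $d$ at $p=1/2$, then $\bar\rho_d,\bar\sigma_d\le1-\Delta(a,b)$.*

**Proof.** Let $y$ be a new variable. For $s=\pm1$, let $\mathcal C_s$ consist of

- the unit clauses $x_1,\dots,x_n$, each of weight $1/n$;
- the clauses of $S_n(b)$, each extended by the literal "$y=s$";
- the clauses of $S_n(a)$, each extended by the literal "$y=-s$".

With $N=1+|a|+|b|$, the objective function of $\mathcal C_s$ is
$$F^{(s)}=N-U_{1,1}-\frac{1-sy}2\,U_b-\frac{1+sy}2\,U_a .$$
Hence $F^{(+1)}-F^{(-1)}=y\,(U_b-U_a)$, and the corresponding identity holds for each clause length. By Lemma 2, the two instances have the same degree-$d$ profile in case (i) and the same truncation in case (ii). Their average $\mathcal C_0$, in which all weights are halved and the clauses are pooled, shares this profile or truncation.

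Setting every $x_i$ true and $y=s$ shows that $\mathrm{OPT}(\mathcal C_s)\ge N-u_a(0)$. If $m$ is the minimum in (8), Lemma 2(i) gives $\mathrm{OPT}(\mathcal C_0)\to N-m$. So the ratio of these optima is at most
$$\frac{N-m}{N-u_a(0)}+o(1)\le1-\Delta(a,b)+o(1).$$
This bounds $\rho_d$, respectively $\bar\rho_d$.

A rule has the same output distribution on $\mathcal C_{+1}$ and $\mathcal C_{-1}$. The average of its two expected values is its expected value in $\mathcal C_0$, which is at most $\mathrm{OPT}(\mathcal C_0)$. So the same bound holds for $\sigma_d$, respectively $\bar\sigma_d$. □

Take $a_{3,1}=2$, $b_{3,0}=4/3$ and $b_{3,3}=2/3$, with all other entries zero. These arrays are $1$-matched, $u_a(0)=0$, and
$$p+\tfrac12u_a(p)+\tfrac12u_b(p)=p+p(1-p)^2+\tfrac23(1-p)^3+\tfrac13p^3=\tfrac23+\tfrac23p^3.$$
So $\Delta(a,b)=2/15$. With Theorem 1, this gives the following bounds.

**Theorem 4** *We have $0.82655<\sigma_2\le13/15$. The upper bound holds even when every clause has length $1$ or $4$.*

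## 7 Performance Guarantee for Large Degree

Flipping at rate $p$ costs $p$ on unit clauses, while it leaves a false clause of length $k$ false with probability about $e^{-pk}$. A polynomial of degree $d$ approximates such a clause with error about $e^{-d^2/2k}$. The loss is found by balancing $p$ against the largest product of these two quantities.

### 7.1 Choosing the Polynomials

**Lemma 7** *For all $k,d\ge1$ there is a polynomial $P_k$ of degree at most $d$ with $P_k(0)=1$ and*
$$|P_k(\ell)|\le\sqrt2\,\exp\Bigl(-\frac{(d+1)^2}{2k+1}\Bigr)\qquad(\ell=1,\dots,k).$$

**Proof.** If $k\le d$, take $P_k(\ell)=\prod_{i=1}^k(1-\ell/i)$. Let $k>d$. The discrete Chebyshev polynomial $t_j(z)$ is $j!$ times the $j$th forward difference of $\binom zj\binom{z-k}j$. For $0\le j<k$, it has degree $j$, and these polynomials are orthogonal on $\{0,\dots,k-1\}$ with
$$\|t_j\|^2=\sum_{z=0}^{k-1}t_j(z)^2=\frac{(k+j)!}{(2j+1)(k-j-1)!}$$
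(see [16, Section 2.8]). Only one term of the difference is nonzero at $z=-1$, and it gives $|t_j(-1)|=(k+j)!/k!$. With $R_j=(k+j)!\,(k-j)!/k!^2$, it follows that
$$\frac{t_j(-1)^2}{\|t_j\|^2}=R_{j+1}-R_j .$$

Put $R=R_{d+1}$, and note that $R_0=1$. The polynomial
$$P(\ell)=\frac1{R-1}\sum_{j=0}^d\frac{t_j(-1)\,t_j(\ell-1)}{\|t_j\|^2}$$
satisfies $P(0)=1$ and $\sum_{\ell=1}^kP(\ell)^2=1/(R-1)$. Take $P_k=P$ if $R\ge2$, and $P_k=1$ otherwise. In both cases $|P_k(\ell)|\le\sqrt{2/R}$ for $1\le\ell\le k$. Finally, with $\xi_i=(2i-1)/(2k+1)$,
$$R=\prod_{i=1}^{d+1}\frac{k+i}{k+1-i}=\prod_{i=1}^{d+1}\frac{1+\xi_i}{1-\xi_i}\ge\exp\Bigl(2\sum_{i=1}^{d+1}\xi_i\Bigr)=\exp\frac{2(d+1)^2}{2k+1}.\qquad\square$$

Let $d\ge3$, $p=2\ln^2d/d^2$ and $\tau=2/d^2$. The inequality of arithmetic and geometric means gives
$$pk+\frac{(d+1)^2}{2k+1}\ge(d+1)\sqrt{2p}-\frac p2\ge2\ln d-\frac p2 .$$
Since $p<1/2$, Lemma 7 yields $(1-p)^k|P_k(\ell)|\le\tau$ for all $1\le\ell\le k$. Define
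$$g_k(\ell)=1-p-\tau-\max\bigl(0,\,(1-p)^k-p-\tau\bigr)\,P_k(\ell).$$
Then $g_k(0)=\min\bigl(1-p-\tau,\ 1-(1-p)^k\bigr)$, which lies between $0$ and $1-u_{k,0}(p)$. For $1\le\ell\le k$,
$$1-p-2\tau\le g_k(\ell)\le1-p\le1-u_{k,\ell}(p).$$
So $1-p-2\tau$ is $d$-admissible, and Lemma 3 gives
$$\rho_d,\ \sigma_d\ \ge\ 1-\frac{2\ln^2d+4}{d^2}.\tag{9}$$

### 7.2 Matching Instances

Let $d$ be large, and put
$$k=\Bigl\lceil \frac{d^2}{2\ln d}\Bigr\rceil,\qquad r=\Bigl\lfloor\frac{k-d}2\Bigr\rfloor,\qquad M=\sum_{i\le r}\binom ki .$$
Following [5], consider the function
$$\phi(z)=z_1\cdots z_k\Bigl(\sum_{|I|\le r}\prod_{i\in I}z_i\Bigr)^2\qquad(z\in\{-1,1\}^k).$$
Every monomial of $\phi$ has degree at least $k-2r\ge d$. So $\phi$ is orthogonal to all polynomials of degree less than $d$. Moreover, $\phi(1,\dots,1)=M^2$, and $\sum_z|\phi(z)|=2^kM$ by Parseval's identity. The positive and negative parts of $\phi$ therefore have mass $2^{k-1}M$ each.

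Let $\omega=1/\ln d$, and scale both parts to mass $\omega$. Let $b_{k,\ell}$ and $a_{k,\ell}$ be the masses of the positive and the negative part, respectively, on the points with exactly $\ell$ coordinates equal to $-1$. Then $a$ and $b$ are $(d-1)$-matched, $a_{k,0}=0$, and $b_{k,0}=2\omega\delta$ with $\delta=M/2^k$.

The number $\delta$ is the probability that a binomial variable lies at least $t=(k-2r)/\sqrt k$ standard deviations below its mean. Here $t^2=2\ln d+o(1)$ and $t=o(k^{1/6})$, so the normal approximation applies [11, Section VII.6]:
$$\delta\sim\frac{e^{-t^2/2}}{t\sqrt{2\pi}}\sim\frac1{d\sqrt{4\pi\ln d}}.$$

Put $p_1=(\ln d-4\ln\ln d)/k$, so that $p_1\le2\ln^2d/d^2$. For $p\le p_1$ and large $d$,
$$\tfrac12u_b(p)\ge\omega\delta(1-p_1)^k=(1+o(1))\frac{\ln^{5/2}d}{\sqrt{4\pi}\,d^2}>p_1 .$$
So the minimum in (8) is at least $p_1$, and $\Delta(a,b)\ge p_1/(1+2\omega)$. Combining Lemma 6(i) with (9), we arrive at the following.

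**Theorem 5** *As $d\to\infty$, both $1-\rho_d$ and $1-\sigma_d$ are equal to*
$$\frac{2\ln^2d}{d^2}\Bigl(1+O\Bigl(\frac{\ln\ln d}{\ln d}\Bigr)\Bigr).$$

## 8 Performance Guarantee without Clause Lengths

We now keep only the truncation $F^{\le d}$. It depends on the function $F$ alone, so it is shared by instances that are equivalent in the sense of Yannakakis [17, 3].

By (1), the truncation gives the Taylor coefficients of $p\mapsto T_pF(x)$ at $p=1/2$ up to order $d$. Every $u_{k,\ell}$ has modulus at most $1$ on the lens
$$\Lambda=\{p\in\mathbb C:\ |p|<1,\ |1-p|<1\}.$$
The loss will be governed by the conformal map of this lens onto the unit disc. Put
$$\zeta(p)=\tan\Bigl(\frac32\arctan\frac{1-2p}{\sqrt3}\Bigr),\qquad\kappa=\frac{3\sqrt3}2 .$$

**Lemma 8** *The function $\zeta$ maps $\Lambda$ conformally onto the unit disc and extends to a homeomorphism of the closures. It satisfies $\zeta(1/2)=0$ and $\zeta(p)=1-\kappa p+O(p^2)$ as $p\to0$. Furthermore,*
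$$|1-p|\le1-\frac{1-|\zeta(p)|}\kappa\qquad(p\in\Lambda).\tag{10}$$

**Proof.** For $0<\alpha\le\pi/4$, the tangent maps the strip $|\mathrm{Re}\,\theta|<\alpha$ conformally onto the region between the two circular arcs that join $i$ to $-i$ through $\pm\tan\alpha$. So the substitution $1-2p=\sqrt3\tan\theta$ identifies $\Lambda$ with the strip $|\mathrm{Re}\,\theta|<\pi/6$, and $\zeta=\tan(3\theta/2)$ maps this strip onto the unit disc. The two ends of the strip correspond to the corners of the lens and to $\zeta=\pm i$.

Differentiation gives
$$\zeta'(p)=-\sqrt3\,\frac{\cos^2\theta}{\cos^2(3\theta/2)}.$$
At $p=0$ we have $\theta=\pi/6$, so $\zeta=1$ and $\zeta'=-\kappa$.

Write $\theta=\xi+i\eta$, so that $|\cos\theta|^2=\cos^2\xi+\sinh^2\eta$. The ratio $\cos^2\xi/\cos^2(3\xi/2)$ increases with $|\xi|$ and equals $3/2$ at $|\xi|=\pi/6$. Also $\sinh^2\eta\le\sinh^2(3\eta/2)$. Hence $|\zeta'|\le\kappa$ on $\Lambda$.

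Integrating along the segment from $p$ to a nearest boundary point, we get
$$1-|\zeta(p)|\le\kappa\,\mathrm{dist}(p,\partial\Lambda)\le\kappa\,(1-|1-p|).\qquad\square$$

### 8.1 Choosing the Polynomial

For a fixed $x$, expand
$$T_pF(x)=H(\zeta(p)),\qquad H(z)=\sum_{j\ge0}h_j(x)\,z^j.$$
By (1), $|H|\le2W\le4\,\mathrm{OPT}$ on the closed unit disc. Since $1-2p$ is a real power series in $\zeta$ without constant term, $h_j$ is a fixed real linear combination of $F^{=0},\dots,F^{=j}$.

Now let $d$ be large, $p=\ln d/(\kappa d)$ and $r=\zeta(p)$. By Lemma 8, $0<r<1$ and $r^{d+1}=O(1/d)$. We use a classical extrapolation formula from optimal recovery (cf. [14]):
$$G(x)=\sum_{j=0}^d\bigl(r^j-r^{2d+2-j}\bigr)h_j(x).$$
This polynomial is determined by the truncation, and
$$T_pF(x)-G(x)=r^{d+1}\sum_{j\ge0}r^{|j-d-1|}h_j(x).$$
The last sum is the average of $e^{-i(d+1)t}H(e^{it})$ against the Poisson kernel $\sum_{m\in\mathbb Z}r^{|m|}e^{imt}$, which is positive and has mean $1$. Hence $|T_pF-G|\le\varepsilon\,\mathrm{OPT}$, where $\varepsilon=4r^{d+1}=O(1/d)$.

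We also have $(1-p)F\le T_pF\le\mathrm{OPT}$. So $\max G$ lies between $(1-p-\varepsilon)\mathrm{OPT}$ and $(1+\varepsilon)\mathrm{OPT}$. Flipping a maximizer of $G$ at rate $p$ gives expected value at least $(1-p-2\varepsilon)\mathrm{OPT}$. Therefore
$$\bar\rho_d,\ \bar\sigma_d\ \ge\ 1-\frac{\ln d}{\kappa d}-O(1/d).\tag{11}$$

### 8.2 Matching Instances

The next lemma says that the low-degree terms of clauses slightly longer than $\kappa d$ can be cancelled exactly by clauses of negligible total weight.

**Lemma 9** *Let $d\ge8$ and $k=\lceil\kappa d(1+2d^{-1/3})\rceil$. There are arrays $c^+$ and $c^-$ with $|c^+|+|c^-|=O(d^2e^{-d^{1/3}})$ such that*
$$(1-p)^k+u_{c^-}(p)-u_{c^+}(p)$$
*has a zero of order greater than $d$ at $p=1/2$.*

**Proof.** Write $(1-p)^k=\sum_jh_j\,\zeta(p)^j$, and let $s=d^{-1/3}\le1/2$. Cauchy's estimate on the circle $|\zeta|=1-s$, together with (10), gives for $j\le d$
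$$|h_j|\le(1-s/\kappa)^k(1-s)^{-d}\le e^{-ds(1+2s)+d(s+s^2)}=e^{-d^{1/3}}.$$
Let $f=\sum_{j\le d}h_j\zeta^j$. It has the same Taylor coefficients at $1/2$ as $(1-p)^k$ up to order $d$, and $|f|\le L=(d+1)e^{-d^{1/3}}$ on the closed lens.

Apply Cauchy's integral formula to $f$ on $\partial\Lambda$. Expand the kernel $1/(t-p)$ in powers of $p$ on the arc $|t|=1$, and in powers of $1-p$ on the arc $|1-t|=1$. This yields
$$f(p)=\sum_{m\ge0}\bigl(c_m\,p^m+c'_m(1-p)^m\bigr),\qquad|c_m|,|c'_m|\le L,$$
with locally uniform convergence in $\Lambda$. As $f$ is real on $(0,1)$, we may replace the coefficients by their real parts.

It remains to make the sum finite. The Taylor polynomial of order $d$ of $(1-p)^m$ at $1/2$ is
$$2^{-m}\sum_{j\le d}\binom mj\bigl(2(1-p)-1\bigr)^j.$$
When it is written in powers of $1-p$, the absolute values of its coefficients sum to at most
$$2^{-m}\sum_{j\le d}\binom mj3^j\le2^{-m}\,6^d\sum_j\binom mj2^{-j}=6^d(3/4)^m.$$
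Since $6(3/4)^7<1$, these bounds sum to at most $4$ over all $m\ge7d$. The same holds for $p^m$, written in powers of $p$.

Replace every term with $m\ge7d$ by its Taylor polynomial, and write the constant $1$ as $p+(1-p)$. We obtain a finite combination of the functions $u_{m,m}=p^m$ and $u_{m,0}=(1-p)^m$ with $m\ge1$. It agrees with $f$ up to order $d$ at $1/2$, and the absolute values of its coefficients sum to $O(dL)$. Let $c^+$ and $c^-$ be the positive and negative parts of these coefficients. □

Let $\omega=1/\ln d$. Put $a=\omega c^+$, and let $b$ be $\omega c^-$ with $\omega$ added to the entry $(k,0)$. By Lemma 9, $u_a-u_b$ has a zero of order greater than $d$ at $1/2$. Also $u_a(0)=o(1/d)$ and $|a|+|b|\le2\omega$ for large $d$.

Put $p_1=(\ln d-3\ln\ln d)/k$. For $p\le p_1$ and large $d$,
$$\tfrac12u_b(p)\ge\tfrac12\omega(1-p_1)^k=(1+o(1))\frac{\ln^2d}{2d}>p_1 .$$
Hence $\Delta(a,b)\ge(p_1-o(1/d))/(1+2\omega)$. Lemma 6(ii) and (11) now give our last theorem.

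**Theorem 6** *As $d\to\infty$, both $1-\bar\rho_d$ and $1-\bar\sigma_d$ are equal to*
$$\frac2{3\sqrt3}\cdot\frac{\ln d}d\,\Bigl(1+O\Bigl(\frac{\ln\ln d}{\ln d}\Bigr)\Bigr).$$

Two questions about the quadratic case remain open. The first is the exact value of $\sigma_2$, which lies between $0.82655$ and $13/15$. The second is how closely a polynomial-time algorithm that reads only the degree-2 profile can approach these limits. Theorem 2 leaves a gap of less than $0.017$ to $\rho_2$.
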